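# The Liftings of a Single Odd Closed Alternating Trail Encode All Nontrivial Facets of a Smaller Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas obtained a facet of the asymmetric assignment polytope, and of the asymmetric traveling salesman polytope, from one particular lifting of the inequality of an odd closed alternating trail. We determine how complicated the other liftings can be. For each of the two polytopes and every $m\ge3$, we construct a trail of length $t=14m+5$ whose liftings encode every nontrivial facet of that polytope on $m$ nodes. The liftings are themselves facet defining on $n\ge 18m+13$ nodes. The trail has $2^{\Theta(t^2)}$ sequential liftings, and their largest Chvátal rank over the monotone relaxation is $\Theta(t)$. Both orders of magnitude are the largest possible. Computing the lifting for a given order of the arcs is NP-hard.

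**Key words:** Asymmetric assignment problem, traveling salesman polytope, alternating trails, lifting, Chvátal rank

## 1. Introduction

Consider the complete loopless digraph $G=(N,A)$ on $n$ nodes. Write $x(S)=\sum_{e\in S}x_e$, and let $A(U)$ be the set of arcs with both ends in $U$. We use the constraints

$$x(\delta^+(i))=x(\delta^-(i))=1,\qquad i\in N, \tag{1}$$

$$x_{ij}+x_{ji}\le 1,\qquad i\ne j, \tag{2}$$

$$x(A(U))\le |U|-1,\qquad \emptyset\ne U\subsetneq N. \tag{3}$$

The 0-1 solutions of (1), (2) are the *asymmetric assignments*, and their convex hull is $P$. The 0-1 solutions of (1), (3) are the *tours*, and their convex hull is $P^*$. Let (1′) be (1) with "$\le$" in place of "$=$". Using (1′) gives the monotone polytopes $\tilde P$ and $\tilde P^*$.

We treat two cases in parallel.

| | assignment case | tour case |
|---|---|---|
| polytope $Q$ | $\tilde P$ | $\tilde P^*$ |
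| relaxation $R$ | $x\ge0$, (1′), (2) | $x\ge 0$, (1′), (3) |
| family $\mathcal H$ | asymmetric assignments on $m$ nodes | tours on $m$ nodes |

An arc set $S$ is *feasible* if its incidence vector $\chi^S$ lies in $Q$. For $E\subseteq A$, let $Q(E)\subset\mathbb R^E$ be the convex hull of the incidence vectors of the feasible subsets of $E$.

Two arcs *conflict* if they share a tail, share a head, or form a 2-cycle. An *odd closed alternating trail* (odd CAT) is a set $T$ of $t=2k+1\ge5$ arcs whose conflict graph is a cycle. It gives the valid inequality

$$x(T)\le k. \tag{4}$$

Suppose that (4) defines a facet of $Q(T)$. A *lifting* of (4) is a facet defining inequality $\alpha x\le k$ for $Q$ with $\alpha_e=1$ on $T$. One can obtain a lifting by ordering $A\setminus T$ and setting, in that order,

$$\alpha_e=k-\max\alpha(S\setminus\{e\}). \tag{5}$$

The maximum is over the feasible sets $S\ni e$ whose other arcs lie in $T$ or precede $e$ (Padberg [1973], Nemhauser and Trotter [1974]). Such a lifting is called *sequential*.

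Balas [1987] calls an arc outside $T$ a *chord of type 1* if two arcs of $T$ leave its tail and two enter its head. His *odd CAT inequality* gives these chords coefficient 1 and has Chvátal rank 1. He observes that other liftings arise if one starts with what he calls a chord of type 2, but he does not determine them.

We show that determining these other liftings includes the problem of describing the whole polytope on a constant fraction of the nodes. Section 2 constructs the trail. Section 3 relates its liftings to the facets of $\operatorname{conv}\mathcal H$. Section 4 bounds the number and the Chvátal rank of the sequential liftings, from above and below. Section 5 passes to $P$ and $P^*$, and Section 6 discusses earlier work.

## 2. A Closed Alternating Trail with Forced Chords

Give each node $i$ two *ports*, $i^+$ and $i^-$. The arc $(i,j)$ *uses* $i^+$ and $j^-$.

Fix $m\ge3$ and $n\ge 9m+5$. Choose a node set $K=\{s_1,\dots,s_m,d_1,\dots,d_m\}$ with $s_i=d_i$ for $i\ge2$. In the assignment case let $s_1=d_1$, and in the tour case let $s_1\ne d_1$. There are no other coincidences. We identify

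$$B=\{(s_i,d_j): i\ne j\}$$

with the arc set of the complete digraph on $m$ nodes. The feasible $m$-element subsets of $B$ are then exactly the members of $\mathcal H$. In the tour case, a tour appears as a Hamilton path of $K$ from $s_1$ to $d_1$.

Take further distinct nodes $g$, $h$, $u_1,\dots,u_{2m}$, $v_0,\dots,v_{2m}$, and $a_\ell,b_\ell$ for $1\le \ell<2m$. For odd $\ell$, let $L_\ell$ be the list $a_\ell^+,v_\ell^-,u_\ell^+,b_\ell^-$. For even $\ell$, let it be the same list in reverse order. Form the cyclic list

$$\begin{gathered}
g^-,g^+,h^-,h^+,\quad u_1^-,v_0^+,u_2^-,v_1^+,\dots,u_{2m}^-,v_{2m-1}^+,\quad v_{2m}^-,v_{2m}^+,\\
d_1^-,L_1,s_1^+,L_2,d_2^-,L_3,s_2^+,\dots,d_m^-,L_{2m-1},s_m^+ .
\end{gathered} \tag{6}$$

It has $14m+2$ distinct ports, with alternating signs.

Whenever $i^+$ and $j^-$ are neighbors in (6) and $i\ne j$, put $(i,j)$ into $T_m$. Exactly three nodes, namely $g$, $h$ and $v_{2m}$, have their two ports next to each other. For each such node $i$, take a new node $i'$ and put $(i',i)$ and $(i,i')$ into $T_m$.

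**Proposition 2.1.** $T_m$ is an odd CAT of length $t=14m+5$ on at most $9m+5$ nodes. Inequality (4), with $k=7m+2$, defines a facet of $Q(T_m)$.

*Proof.* Every arc of $T_m$ between unprimed nodes goes forward in the order

$$\{a_\ell\},\ v_0,\ K\setminus\{d_1\},\ g,\ h,\ u_1,v_1,u_2,v_2,\dots,u_{2m},v_{2m},\ d_1,\ \{b_\ell\}. \tag{7}$$

Hence the three 2-cycles at the primed nodes are the only directed cycles of $T_m$. Each port in (6) is used by two consecutive arcs, and any other port by at most one arc. So the conflict graph is a cycle of length $(14m+2)+3$.

Its $t$ stable sets of size $k$ contain no directed cycle, so they are feasible in both cases. As for any odd cycle, their incidence vectors are linearly independent. ∎

Define the chords

$$c_0=(v_0,g'),\qquad c_\ell=(v_\ell,u_\ell)\quad(1\le\ell\le 2m),$$

and put $F=T_m\cup\{c_0,\dots,c_{2m}\}$ and $E=F\cup B$. In Balas's classification, $c_0$ is of type 2 and all other arcs of $E\setminus T_m$ are of type 1.

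Let $M\subset F$ be the union of the node-disjoint directed paths

$$v_0\,g'\,g\,h\,h',\qquad v_{2m}'\,v_{2m}\,u_{2m},\qquad a_\ell\, v_\ell\, u_\ell\, b_\ell\quad(1\le\ell<2m).$$

These paths avoid $K$, and $|M|=6m+3=k+1-m$.

**Proposition 2.2.** The feasible subsets of $E$ with more than $k$ arcs are exactly the sets $M\cup H$ with $H\in\mathcal H$.

*Proof.* These sets are feasible and have $k+1$ arcs.

For the converse, call the ports in (6) and the three 2-cycles of $T_m$ *resources*, and say that an arc of a 2-cycle uses that 2-cycle. There are $2k+1$ resources, and a feasible set uses each at most once. The chord $c_0$ uses one resource, and every other arc of $E$ uses two. Therefore a feasible $S\subseteq E$ with $|S|>k$ has $k+1$ arcs, contains $c_0$, and uses every resource. We show that this forces $M\subseteq S$.

Since $c_0$ excludes $(g,g')$, the 2-cycle at $g$ forces $(g',g)$, and the port $g^+$ forces $(g,h)$. This excludes $(h',h)$, so $(h,h')\in S$.

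Write $v_{-1}=h$. The arcs of $E$ entering $u_\ell$ come from $v_{\ell-2}$, $v_{\ell-1}$ and $v_\ell$. The ports $v_{-1}^+$ and $v_0^+$ are already taken. Induction on $\ell$ now gives $c_1,\dots,c_{2m}\in S$. As $v_{2m}^+$ is taken, the third 2-cycle forces $(v_{2m}',v_{2m})$.

For $1\le\ell<2m$, the chord $c_\ell$ excludes its reverse $(u_\ell,v_\ell)$. The ports $u_\ell^+$ and $v_\ell^-$ therefore force $(u_\ell,b_\ell)$ and $(a_\ell,v_\ell)$.

Thus $M\subseteq S$. The only resources not used by $M$ are the ports $s_i^+$ and $d_i^-$. Hence $S\setminus M$ is a feasible $m$-element subset of $B$. ∎

**Proposition 2.3.** For each $e\in E\setminus T_m$ there is a feasible set $S_e$ consisting of $e$ and $k-1$ arcs of $T_m$.

*Proof.* From the conflict cycle of $T_m$, delete the arcs that conflict with $e$. What remains is a union of paths.

If $e\in B\cup\{c_0,c_{2m}\}$, at most four arcs are deleted. There remains a stable set of size at least $\lceil (t-4)/2\rceil=k-1$.

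If $e=c_\ell$ with $1\le\ell<2m$, five arcs are deleted and $(v_{\ell-1},u_{\ell+1})$ becomes isolated. There remains a stable set of size at least $1+\lceil(t-6)/2\rceil=k-1$.

In the tour case we must also exclude directed cycles of length at least 3 through $e$ in $T_m\cup\{e\}$. For $c_0$, no arc enters $v_0$. For the other $c_\ell$, the two ends are consecutive in (7). For $(s_i,d_j)$, every arc of $T_m$ entering $s_i$ comes from some $a_\ell$, and no arc enters $a_\ell$. ∎

## 3. Facets of the Monotone Polytopes

By Proposition 2.2, $x(F)\le k$ is valid. By Proposition 2.3 it defines a facet of $Q(F)$, and it results from (4) by lifting $c_0,\dots,c_{2m}$ in turn. We now find all its extensions to $E$. Write such an extension as

$$x(F)+\sum_{e\in B}(1-\beta_e)x_e\le k, \tag{8}$$

and let

$$\mathcal B=\{\beta\in\mathbb R^B:\ \beta\ge0,\ \ \beta(H)\ge1\text{ for all }H\in\mathcal H\}.$$

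**Theorem 3.1.** Inequality (8) is valid if and only if $\beta\in\mathcal B$. It defines a facet of $Q(E)$ if and only if $\beta$ is a vertex of $\mathcal B$.

*Proof.* At $S_e$ with $e\in B$, inequality (8) reads $\beta_e\ge0$. At $M\cup H$ it reads $\beta(H)\ge1$. If $\beta\ge 0$, it holds at every set of at most $k$ arcs. The first assertion now follows from Proposition 2.2.

If $\beta$ is the midpoint of two distinct points of $\mathcal B$, then (8) is the average of two nonproportional valid inequalities. Since $Q(E)$ is full dimensional, (8) does not define a facet.

Now let $\beta$ be a vertex, and let $\gamma x=\gamma_0$ hold on the face defined by (8). This face contains the facet $x(F)=k$ of $Q(F)$. After subtracting a multiple of the equality form of (8), we may therefore assume that $\gamma$ vanishes on $F$ and that $\gamma_0=0$.

Evaluating at $S_e$ gives $\gamma_e=0$ whenever $\beta_e=0$. Evaluating at $M\cup H$ gives $\gamma(H)=0$ whenever $\beta(H)=1$. The constraints of $\mathcal B$ that are tight at a vertex have full rank, so $\gamma=0$. ∎

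Call a facet *trivial* if it is defined by a nonnegativity constraint.

**Corollary 3.2.** For each nontrivial facet of $\operatorname{conv}\mathcal H$, there is a lifting $\alpha x\le k$ of $x(T_m)\le k$ such that the facet is defined by

$$\sum_{e\in B}\alpha_e\xi_e\le m-1 .$$

*Proof.* By blocking duality (Fulkerson [1971]), $\operatorname{conv}\mathcal H+\mathbb R^B_+$ is described by $\xi\ge0$ and the inequalities $\beta\xi\ge1$, where $\beta$ ranges over the vertices of $\mathcal B$. Adding the equation $\xi(B)=m$ gives a description of $\operatorname{conv}\mathcal H$. So each nontrivial facet is defined by $\sum(1-\beta_e)\xi_e\le m-1$ for some vertex $\beta$. Take the corresponding inequality (8), and lift the arcs of $A\setminus E$ by (5) in any order. ∎

The sequential liftings have a combinatorial description. Call $D\subseteq B$ *free* if it contains no member of $\mathcal H$. In the tour case, the free sets are the non-Hamiltonian digraphs on $m$ nodes.

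**Theorem 3.3.** Lift $c_0,\dots,c_{2m}$ first, then the arcs of $B$ in some order, and then the remaining arcs. The coefficients on $B$ form the incidence vector of a maximal free set. Every maximal free set arises from some order.

*Proof.* Suppose that the arcs of $B$ lifted so far have coefficient 1 on a free set $D$ and 0 elsewhere. Let $e\in B$ be the next arc. By Proposition 2.3, the maximum in (5) is $k-1$ or $k$. By Proposition 2.2, it is $k$ exactly when $D\cup\{e\}$ is not free.

The procedure therefore builds a maximal free set greedily. To obtain a prescribed one, list its arcs first. ∎

**Corollary 3.4.** In both cases, it is NP-hard to compute the sequential lifting of $x(T_m)\le k$ for a given order.

*Proof.* Given a digraph $D$ on $m$ nodes, list its arcs first within $B$. They all receive coefficient 1 if and only if $D$ is free. Deciding whether a digraph contains a tour, or an asymmetric assignment, is NP-complete (Garey and Johnson [1979], problems GT38 and GT13). ∎

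## 4. The Number and Chvátal Rank of the Sequential Liftings

In the upper bounds of this section, and in Section 5, $T$ is any odd CAT for which (4) defines a facet of $Q(T)$. Let $N_0$ be its node set. Every node of $N_0$ meets at least two arcs of $T$, so $|N_0|\le t$.

**Proposition 4.1.** For each port, some feasible $k$-element subset of $T$ does not use that port. Every lifting satisfies $0\le\alpha\le3$ and vanishes outside $A(N_0)$.

*Proof.* Since (4) defines a facet, all $t$ maximum stable sets of the conflict cycle are feasible. A port is used by at most two arcs of $T$, and if there are two they are consecutive. Some maximum stable set avoids them.

We have $\alpha\ge 0$ because $Q$ is monotone and $k>0$. An arc with an end outside $N_0$ can be added to one of the sets just found, so its coefficient is 0. Any arc $e$ can be added to a feasible set after deleting at most three arcs: one at its tail, one at its head, and one on a cycle through $e$. Hence $\alpha_e\le3$. ∎

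**Theorem 4.2.** Inequality (4) has at most $4^{t^2}$ sequential liftings. For $T_m$ with $m\ge12$ it has, in both cases, at least $2^{r^2}$, where $r=\lfloor m/6\rfloor-1$.

*Proof.* Sequential liftings are integral, so the upper bound follows from Proposition 4.1.

For the lower bound, take nodes $y,z,p_1,\dots,p_{r+1}$ and $q_i,w_i$ for $1\le i\le r$, with arcs

$$(p_i,w_i),\ (w_i,q_i),\ (q_i,p_{i+1}),\ (q_i,w_i),\ (y,q_i),\ (z,p_{i+1})\qquad(1\le i\le r).$$

Add a disjoint copy, written with bars, in which all arcs are reversed. Join the copies by the *cross arcs* $(w_i,\bar w_j)$ and $(p_i,\bar p_j)$ for $1\le i,j\le r$, and by the four arcs

$$(\bar p_1,y),\quad(\bar y,z),\quad(p_{r+1},\bar p_{r+1}),\quad(\bar z,p_1).$$

Subdivide $(\bar y,z)$ if necessary to reach $m$ nodes.

An asymmetric assignment of this digraph contains exactly one arc $(y,q_i)$. For $i'\ne i$ it must contain $(w_{i'},q_{i'})$. It then omits the reverse arc, so it contains $(p_{i'},w_{i'})$ and $(q_{i'},p_{i'+1})$. This forces $(z,p_{i+1})$, and then $(q_i,w_i)$. So cross arcs leave exactly $w_i$ and $p_i$.

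Symmetrically, cross arcs enter exactly $\bar w_j$ and $\bar p_j$, for one index $j$. The asymmetric assignments are therefore the $r^2$ tours

$$p_1\cdots p_i\ \bar p_j\cdots\bar p_1\ y\,q_i\,w_i\,\bar w_j\,\bar q_j\,\bar y\cdots z\ p_{i+1}\cdots p_{r+1}\ \bar p_{r+1}\cdots\bar p_{j+1}\ \bar z\ p_1 .$$

For each pair $(i,j)$, delete one of its two cross arcs. The result is free, and no free superset of it contains a deleted arc. The $2^{r^2}$ choices thus extend to distinct maximal free sets, and Theorem 3.3 applies. ∎

The *Chvátal closure* $Z^{(1)}$ of a rational polytope $Z$ consists of the points that satisfy $\gamma x\le\lfloor\max_{Z}\gamma x\rfloor$ for every integral $\gamma$. Its iterates are denoted $Z^{(j)}$. The *rank* of an inequality is the least $j$ for which it is valid for $R^{(j)}$. If $Y$ is a face of $Z$, then $Y^{(j)}=Y\cap Z^{(j)}$ (Schrijver [1980]).

**Theorem 4.3.** Every sequential lifting of (4) has rank at most $6t$.

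*Proof.* Let $W$ be the support of $\alpha$. For $S\subseteq W$, let $R_S$ be the face of $R$ on which $x_e=1$ for all $e\in S$. This face is empty unless $S$ is feasible, and then $|S|\le\alpha(S)\le k$.

For feasible $S\subseteq W$ and integers $b$ with $k\le b\le3t$, put $j(S,b)=2(3t-b+k-|S|)$. We prove by induction on $j(S,b)$ that $\alpha x\le b$ is valid for $R_S^{(j(S,b))}$. For $b=3t$ this follows from (1′) and Proposition 4.1.

Let $b<3t$ and $j=j(S,b)-2$. By induction, $\alpha x\le b+1$ is valid for $R_S^{(j)}$. Let $Y$ be the face on which it is tight. Also by induction, $\alpha x\le b$ is valid for $R_{S\cup\{e\}}^{(j)}$ for every $e\in W\setminus S$. For these arcs, therefore, $x_e<1$ on $Y$, and so $x_e=0$ on $Y^{(1)}$.

A point of $Y^{(1)}$ would then satisfy $b+1=\alpha(S)\le k$, so $Y^{(1)}$ is empty. Thus $\alpha x<b+1$ on $R_S^{(j+1)}$, and $\alpha x\le b$ on $R_S^{(j+2)}$.

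Taking $S=\emptyset$ and $b=k$ proves the theorem. ∎

For the lower bounds, call $\xi\in\mathbb R^B_+$ a *fractional solution* if it satisfies, on $m$ nodes, (1), (2) in the assignment case and (1), (3) in the tour case.

**Proposition 4.4.** Let $D$ be free, and let $X_0,\dots,X_j$ be nonempty sets of fractional solutions supported on $D$. Suppose that for every $i\ge1$, every $\xi\in X_i$ and every integral $\gamma$, some $\xi'\in X_{i-1}$ has $\gamma\xi'\ge\lceil\gamma\xi\rceil$. Then some sequential lifting of $x(T_m)\le k$ has rank greater than $j$.

*Proof.* We first show that $\chi^M+\xi\in R$ for every fractional solution $\xi$. As $M$ consists of paths outside $K$, only the constraints (3) with $U\subseteq K$ in the tour case need checking. If $U$ contains $d_1$ or $s_1$, the constraint follows from (1), because no arc of $B$ leaves $d_1$ or enters $s_1$. Otherwise it is one of the constraints imposed on $\xi$.

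Since $\chi^M$ is integral, the hypothesis gives $\chi^M+X_i\subseteq R^{(i)}$ by induction on $i$. By Theorem 3.3, some sequential lifting has coefficient 1 throughout $F\cup D$. Its left-hand side equals $k+1$ on $\chi^M+X_j$. ∎

**Theorem 4.5.** In the tour case, for $m\ge 9$, some sequential lifting of $x(T_m)\le k$ has rank at least $\lfloor m/3\rfloor-1$.

*Proof.* Let $r=\lfloor m/3\rfloor$, and take nodes $p_i,q_i,w_i$ with $i$ modulo $r$. For $z\in[0,1]^r$, define $\xi(z)$ by giving

- value $z_i$ to $(p_i,w_i)$, $(w_i,p_{i+1})$ and $(q_i,q_{i+1})$;
- value $1-z_i$ to $(q_i,w_i)$, $(w_i,q_{i+1})$ and $(p_i,p_{i+1})$.

To reach $m$ nodes, replace $p_1$ by a path with arcs of value 1, whose nodes we also call $p$-nodes. Let $D$ consist of all these arcs.

The 0-1 solutions of (1) on $D$ are the vectors $\xi(z)$ with $z$ integral. Each consists of two cycles, one through the $p$-nodes and one through the $q$-nodes. So $D$ is free.

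For $0\le i\le r-2$, let $X_i$ consist of the vectors $\xi(z)$ with $z\in\{0,\frac12,1\}^r$ having at least $i+2$ entries equal to $\frac12$. To verify (3), we show that value at least 1 leaves each nonempty proper node set $U$. This holds even for integral $z$, and hence for their averages, unless $U$ separates all $p$-nodes from all $q$-nodes. In that case each entry $z_i=\frac12$ contributes $\frac12$, whichever side contains $w_i$.

Let $\gamma$ be integral and let $\xi(z)\in X_i$ with $i\ge1$. If $\gamma\xi(z)$ is an integer, take $\xi'=\xi(z)$. Otherwise some entry of $z$ equal to $\frac12$ has an odd coefficient in the affine function $\gamma\xi(z)$. Moving that entry to the better of 0 and 1 gains at least $\frac12$. Proposition 4.4 applies with $j=r-2$. ∎

In the assignment case the obstruction cannot come from connectivity, and we use parity instead.

**Theorem 4.6.** In the assignment case, there is a constant $\kappa>0$ such that, for all large $m$, some sequential lifting of $x(T_m)\le k$ has rank at least $\kappa m$.

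*Proof.* For all large even $r$ there are cubic graphs on $r$ vertices whose edge expansion is bounded away from zero (Bollobás [1988]). Let $\Gamma$ be one. It is connected, and for a fixed $\varepsilon>0$, deleting at most $\varepsilon r$ edges leaves a *large* component with more than $r/2$ vertices.

Give each edge $e$ of $\Gamma$ a Boolean variable $z_e$. Require the three variables at one chosen vertex to have odd sum, and those at every other vertex to have even sum. These conditions are inconsistent. Write each as four clauses of three literals. Every literal then occurs in four clauses.

*The digraph.* For each variable and each clause, take two hubs joined by internally disjoint paths with 17 edges each. There is one path per literal, so two for a variable and three for a clause. The resulting graph is bipartite. Call its sides *tails* and *heads*, and direct the edges accordingly. A perfect matching *selects* one path between each pair of hubs. It uses the odd-numbered edges of that path and the even-numbered edges of the others.

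For each literal $\lambda$ of a clause $C$, take edge 3 of the path $\lambda$ of $C$. Pair it with one of the edges 3, 7, 11, 15 of the path $\neg\lambda$ of the variable, using no edge twice. Turn each pair into a 2-cycle by identifying the tail of each arc with the head of the other.

Equally many heads and tails remain unidentified. Pair them, and join each head to its tail by a directed path through at least one new node. The resulting digraph $D$ has $O(r)$ nodes and no 2-cycles other than those we created. By lengthening one new path, we can give it exactly $m$ nodes, with $r=\Omega(m)$.

An asymmetric assignment would select truth values and a true literal in every clause. Hence $D$ is free.

Suppose we are given nonnegative weights $\pi(\lambda)$ on the variable paths and $\pi(C,\lambda)$ on the clause paths, with

$$\pi(\lambda)+\pi(\neg\lambda)=1,\qquad \sum_{\lambda\in C}\pi(C,\lambda)=1,\qquad \pi(C,\lambda)\le\pi(\lambda). \tag{9}$$

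Put the weight of each path on its odd-numbered edges, one minus that weight on its even-numbered edges, and 1 on the new arcs. This gives a fractional solution $\xi$. It is an affine function of $\pi$ with integer coefficients.

*Local distributions.* Let $J$ be a set of at most $\varepsilon r$ edges of $\Gamma$, and pick a vertex in the large component of $\Gamma-J$. Choose $z$ uniformly subject to the parity conditions at all other vertices, and let $\mu_J$ be the distribution of its restriction to $J$.

This distribution is uniform on an affine space over $GF(2)$. The space has one equation for each of the other components of $\Gamma-J$, namely the sum of the conditions in that component. So $\mu_J$ does not depend on the vertex picked. It follows that $\mu_J$ is a marginal of $\mu_{J'}$ whenever $J\subseteq J'$ and $|J'|\le\varepsilon r$.

A *state* consists of a set $J$, an outcome $\sigma$ of $\mu_J$, and, for some of the clauses, a chosen literal that $\sigma$ makes true. To *refine* a state at a clause $C$:

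1. Add the three edges of $C$ to $J$, and extend $\sigma$ at random according to the conditional distribution.
2. If $C$ has no chosen literal, choose one of its true literals uniformly.

A true literal exists, because the vertex of $C$ is now isolated in $\Gamma-J$. We consider the states reached from the empty state by at most $L=\lfloor\varepsilon r/3\rfloor-3$ refinements.

For such a state, let $\pi(\lambda)$ be the probability that $\lambda$ is true given $\sigma$. Let $\pi(C,\lambda)$ be the probability that $\lambda$ is the chosen literal of $C$ after refining at $C$. These weights satisfy (9). They are multiples of $1/24$, since step 1 has 1, 2 or 4 equally likely outcomes and step 2 has at most three. By the marginal property, the weights of a state are the expected weights after refining at any given clause.

*Claim.* Let $\gamma$ be integral, and consider a state reached by fewer than $L$ refinements. If no single refinement changes $\gamma\xi$, then $\gamma\xi$ is an integer.

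To prove this, write $\gamma\xi$ as an integer affine function of the weights. A clause with a chosen literal contributes a constant. Consider a clause $C$ without one. Two of its literals that can be true together have equal coefficients, because the two corresponding refinements differ only in $\pi(C,\cdot)$.

If all literals of $C$ that can be true have the same coefficient, $C$ again contributes a constant. Otherwise two of them, $\lambda$ and $\lambda'$, have coefficients $a\ne a'$ and are never true together. Each is true on at least half of the affine space of outcomes, so they are complementary. The chosen literal then has coefficient $a$ if $\lambda$ is true and $a'$ otherwise. So $C$ contributes $a'+(a-a')\pi(\lambda)$.

Thus, on the state and on all its refinements,

$$\gamma\xi=\eta_0+\sum_e\eta_e\,\pi(z_e)$$

with fixed integers $\eta_0,\eta_e$. Each $\pi(z_e)$ is $0$, $\frac12$ or $1$. Call two edges with $\pi(z_e)=\frac12$ equivalent if, given $\sigma$, their variables are always equal or always different. Inequivalent variables are independent.

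Fix such an edge $e$. Refine at a clause containing its variable, and average over the outcomes with $z_e=1$. This changes $\gamma\xi$ by half a signed sum of the $\eta_f$ over the class of $e$. The change is zero, so the sum of the $\eta_f$ over each class is even. This proves the claim.

*The rank.* If $\gamma\xi$ is not an integer, some refinement changes it. As expectations are preserved, some refinement increases it, by at least $1/24$. So at most 23 refinements raise it to $\lceil\gamma\xi\rceil$ or more.

Let $X_i$ consist of the vectors of the states reached by at most $L-24i$ refinements. Proposition 4.4 applies with $j=\lfloor L/24\rfloor=\Omega(m)$. ∎

## 5. Facets of the Polytopes $P$ and $P^*$

**Theorem 5.1.** Let $n\ge2|N_0|+3$. Every lifting of (4) defines a facet of $P$ in the assignment case, and of $P^*$ in the tour case. Distinct liftings define distinct facets.

*Proof.* Let $\alpha x\le k$ be a lifting. Call a feasible set $S\subseteq A(N_0)$ *tight* if $\alpha(S)=k$. Since $\alpha$ vanishes outside $A(N_0)$ and $Q$ is monotone, the tight sets affinely span the hyperplane $\alpha x=k$ in $\mathbb R^{A(N_0)}$.

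Fix a node $o\notin N_0$ and put $O=N\setminus(N_0\cup\{o\})$. Then $|O|\ge|N_0|+2\ge5$. A feasible $S\subseteq A(N_0)$ has at most $|N_0|$ path components on $N_0$, counting isolated nodes. A *completion* of $S$ joins these paths and all nodes of $O$ into one cycle, using new arcs that each have an end in $O$.

Inserting $o$ into any new arc gives a vertex of $P$, respectively $P^*$, with $\alpha x=\alpha(S)$. Taking $S$ tight and $S$ empty shows that our face is nonempty and proper.

Let $\gamma x=\gamma_0$ hold on this face. By adding multiples of (1), we may assume that $\gamma$ vanishes on the arcs at $o$. Comparing the possible insertions of $o$ shows that all new arcs of a completion of a tight set have the same coefficient.

Any two node-disjoint arcs of $A(O)$ lie in a common completion. Since $|O|\ge5$, it follows that $\gamma$ has a constant value $\theta$ on $A(O)$. By Proposition 4.1, each arc between $N_0$ and $O$ lies in a completion of some tight set. Every completion contains an arc of $A(O)$, so these arcs also have coefficient $\theta$.

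Subtract $\theta$ times the equation $x(A(N\setminus\{o\}))=n-2$, which follows from (1). Now $\gamma$ is supported on $A(N_0)$, and $\gamma(S)=\gamma_0$ for all tight $S$. Hence $(\gamma,\gamma_0)$ is a multiple of $(\alpha,k)$, and the face is a facet.

Two liftings that define the same facet have the same tight sets, so they are equal. ∎

**Corollary 5.2.** For $n\ge18m+13$, all liftings of $x(T_m)\le k$ define distinct facets of $P$, respectively $P^*$. In particular, each of these polytopes has $2^{\Omega(n^2)}$ facets that are sequential liftings from a single odd CAT.

## 6. Relation to Earlier Work

Fischetti [1991] proved that the odd CAT inequalities define facets of $P^*$, apart from two small exceptions. Balas and Fischetti [1993] introduced the related source-destination inequalities. An odd CAT, comb or source-destination inequality is specified by $O(n\log n)$ bits. Almost all the facets counted in Corollary 5.2 therefore lie outside these classes.

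Section 3 of Balas [1987] ends with rules for the other sequential liftings, stated without proof. Two of them need correction already for $\tilde P$, as the following examples show. Neither example affects the odd CAT inequality itself.

- **A coefficient can equal 2.** Take the trail
 $$(1,2),(3,2),(3,1),(4,1),(4,5),(6,5),(6,4),(7,4),(7,8),(8,7),(1,7).$$
 The arcs that do not conflict with the chord $(1,4)$ form three conflicting pairs. If this chord is lifted first, it receives coefficient $5-3=2$.
- **Two chords of type 2 can both receive coefficient 1.** In the trail of length 11 in Figure 4 of that report, lift $(4,3)$ and then $(5,2)$. Either chord is compatible with at most four arcs of the trail at a time, and the pair with at most three.

The closest result on rank that we know is due to Balas and Fischetti [1999], who showed that lifted *cycle* inequalities have unbounded Chvátal rank. The closest universality result is that of Billera and Sarangarajan [1996]: every 0-1 polytope is affinely equivalent to a face of some $P^*$. Corollary 3.2 differs in that all the inequalities are liftings of one fixed odd hole, and the number of nodes grows only linearly. For knapsack cover inequalities, the complexity of sequential lifting was studied by Chen and Dai [2018].

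Several of our tools are borrowed:

- Viewing liftings as vertices of a polyhedron of coefficients goes back to Zemel [1978].
- The induction in Theorem 4.3 is modeled on the rank bounds of Eisenbrand and Schulz [2003].
- Theorem 4.5 adapts the half-integer argument and the two-track example of Chvátal, Cook and Hartmann [1989].
- The formulas in Theorem 4.6 are Tseitin's, and the local distributions are those underlying Grigoriev [2001]. Linear rank for the clause formulation is due to Buresh-Oppenheim et al. [2006]. Our argument must also handle the variables that choose a literal in each clause.
- General conditions for passing from a monotone polytope to the original one are given by Balas and Fischetti [1997].

## 7. Conclusion

The odd CAT inequality has a short description and rank 1. The other sequential liftings from the same trail can number $2^{\Theta(t^2)}$ and reach rank $\Theta(t)$. A description of all liftings from $T_m$ would contain a complete linear description of the corresponding polytope on $m$ nodes.

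We have not optimized the constants. The coefficients outside $E$ are given by the recursion (5), not in closed form.

The construction depends on chords that reverse arcs of the trail. Whether the liftings have a simple description when no chord of type 1 is such a reverse remains open.
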